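\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{a4wide,amsmath,amssymb,amsthm,mathrsfs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\scrG}{\mathscr{G}}
\newcommand{\I}{\mathfrak{I}}
\newcommand{\conv}{\mathrm{Conv}}
\newcommand{\br}[1]{\langle #1\rangle}

\title[Exact convergence rates for R-PDM]{Exact convergence rates for the Randomized Polytope Division Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

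\begin{document}

\begin{abstract}
The Randomized Polytope Division Method (R-PDM) of Nielen and Tse picks a cell of a polytope division with weight $\exp(\alpha\cdot\text{local error})$ and splits it at a uniform point. We ask how fast the method converges and what the greedy bias $\alpha$ contributes.

For every non-affine $C^2$-function, the mean $L^1$-interpolation error after $n$ points has exact order $n^{-1/(d(d+1))}$. This holds for all $\alpha$ in dimensions $d\le2$ and for small $\alpha$ in higher dimensions, and it replaces the exponential rate previously claimed for $d=1$. The bias never improves the exponent. For $d\ge3$ and strongly convex functions, a large bias makes the exponent exponentially small in $\alpha$.

We also show that a volume-weighted greedy rule is optimal among all rules for selecting the cell. Its exponent is asymptotic to $1/(d\log d)$ and lies below the classical value $2/d$ for every $d\ge2$. Finally, for every Lipschitz local error function, R-PDM leaves polynomially larger holes than independent uniform sampling.
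\end{abstract}

\maketitle

\section{Introduction}
Greedy sampling builds a configuration one point at a time, placing each new point where an error indicator is large. It is the standard way to construct reduced bases \cite{BCD,CDDN}, and the search for the next point is expensive in high dimensions. The Polytope Division Method \cite{NTV} restricts this search to one candidate per cell of an evolving division. Nielen and Tse \cite{NT} introduced a randomized version, R-PDM. In this paper, we determine its rate of convergence.

\subsection*{The Randomized Polytope Division Method}
Let $P\subset\R^d$ be a hyperrectangle. To \emph{split} a polytope $D$ at an interior point $y$ means to replace it by its \emph{children} $\conv(\{y\}\cup H)$, where $H$ runs over the facets of $D$. R-PDM first splits $P$ at a fixed interior point. Given a configuration $\eta^n$ of $n$ points and the corresponding division $\calD^n$, it picks a cell $D\in\calD^n$ with probability
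\begin{equation}\label{eq:kernel}
 \frac{e^{\alpha s(D)}}{Z_n},\qquad Z_n=\sum_{E\in\calD^n}e^{\alpha s(E)},
\end{equation}
and splits it at a uniform point, which joins the configuration. Here $\alpha\ge0$, and the \emph{score} $s(D)$ is either the average over $D$ of a local error function $J(\cdot,\eta^n)$ or its value at the barycenter of $D$. In \cite{NT} the steps occur at the times of a unit Poisson process; we count steps instead.

The model problem of \cite{NT} is piecewise linear interpolation on an interval. We consider it in every dimension:
\begin{equation}\label{eq:errors}
 J(x,\eta)=|\I_\eta[f](x)-f(x)|,\qquad \scrG(\eta)=\int_PJ(x,\eta)\,dx,
\end{equation}
where $\I_\eta[f]$ interpolates $f\in C^2(P)$ at the vertices of the division (Definition~\ref{def:interp}). For comparison, a regular grid with $n$ points gives an error $O(n^{-2/d})$.

\begin{problem}\label{problem}
At what rate does $\scrG(\eta^n)$ tend to zero, and how does the rate depend on $\alpha$ and $d$? How much can be gained by replacing \eqref{eq:kernel} with another rule for selecting the cell?
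\end{problem}

\subsection*{Literature overview}
The only rate for R-PDM that we know of is the exponential rate for $d=1$ in \cite[Theorem~5.9]{NT}. That statement is incorrect (Remark~\ref{rem:exp}). Once the faulty step is corrected, the abstract theory of \cite{NT} gives a logarithmic rate.

For $d=1$ and $\alpha=0$, R-PDM is a classical interval splitting process \cite{BD}, and its asymptotics follow from the theory of fragmentations \cite{Ber}. Other selection rules on the interval, such as Kakutani's, are studied in \cite{DW,MP}. For $d=2$ and $\alpha=0$, the divisions are random stack triangulations. Their graph structure is studied in \cite{AM}, and Selig \cite{Sel} proves limit theorems for their planar drawings and for the empirical measure of the vertices. Combinatorial models with weighted choices of cells appear in \cite{FIMS}.

Iterated subdivision of triangles often produces flat cells \cite{DM,Vol}, whereas a suitable greedy bisection attains the optimal approximation rate in the plane \cite{MC}. We are not aware of approximation rates for splitting at random interior points when $d\ge2$. The difficulty is that edges are never cut. The mesh size does not tend to zero, and the error on a cell is not determined by its volume.

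We use the embedding of urn schemes into branching processes \cite{AK} and additive martingales of the kind studied in \cite{Big}. Other borrowed ideas are credited where they occur.

\subsection*{Outline of paper}
In Section~\ref{sec:branching}, we let each cell split at rate $e^{\alpha s(D)}$. We prove that a split removes, on average, exactly the fraction $1/(d+1)$ of the signed error of the cell, whatever its shape.

In Section~\ref{sec:higher}, we deduce for $d\ge2$ that the error at time $t$ has order $e^{-t/(d+1)}$ for every $\alpha$. The bias can therefore affect the exponent only through the number of points spent by time $t$. This number has order $e^{dt}$, unless the cells around an edge multiply faster. Section~\ref{sec:one} treats $d=1$, where typical runs and the mean have different exponents.

Section~\ref{sec:optimal} answers the second question in Problem~\ref{problem}. Section~\ref{sec:holes} concerns general local error functions and involves no interpolant.

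Our contributions are as follows.
\begin{enumerate}
\item We prove the exact rate $n^{-1/(d(d+1))}$ for $d\le2$, and for small $\alpha$ in all dimensions. No value of $\alpha$ does better, and for $d\ge3$ large values do much worse (Theorems~\ref{thm:main} and~\ref{thm:one}).
\item We identify a selection rule with the best possible exponent, which is asymptotic to $1/(d\log d)$ (Theorem~\ref{thm:optimal}).
\item We show that the fill distance of R-PDM decays with an exponent that is smaller than $1/d$ and is $O(1/(d\log d))$ (Theorem~\ref{thm:holes}).
\end{enumerate}

\section{Polytope division as a branching process}\label{sec:branching}
We write $|D|$ for the volume of $D$ and $\delta_D$ for its diameter, and set
\[
 \kappa=\frac1{d+1},\qquad w(D)=|D|\,\delta_D^2,\qquad b_p=\E[B^p]\quad\text{for }B\sim\mathrm{Beta}(1,d).
\]
Thus $b_0=1$, $b_1=\kappa$ and $b_2=2\kappa/(d+2)$. Positive constants $c,C$ may depend on $d,P,f,\alpha$ and on fixed exponents, but not on the cell or the time. We write $A\asymp A'$ if $cA'\le A\le CA'$. In almost sure statements, implied constants may be random.

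\subsection{Cells and interpolation}
By \cite[Theorem~3.10 and Lemma~3.12]{NTV}, a cell is either a simplex or a \emph{boundary cell of type $k$},
\begin{equation}\label{eq:cell}
 D=\conv(\{x_1,\dots,x_k\}\cup F),\qquad 1\le k\le d-2,
\end{equation}
where $F$ is a face of $P$ of dimension $d-k$. The facets of \eqref{eq:cell} are obtained by dropping one $x_i$ or by replacing $F$ with one of its facets. Hence it has $k$ children of type $k$ and $2(d-k)$ children of type $k+1$, the latter being simplices when $k=d-2$. In particular, $dn\le\#\calD^n\le2dn$. A boundary cell contains an edge of $P$, so its diameter is bounded below. We also write a simplex in the form \eqref{eq:cell}, with $k=d$ and $F$ a single point.

\begin{definition}\label{def:interp}
Write $x\in D$ as a convex combination $x=\lambda_0z+\sum_{i=1}^k\lambda_ix_i$ with $z\in F$. Then
\[
 \I_D[f](x)=\lambda_0\,Q_F[f](z)+\sum_{i=1}^k\lambda_if(x_i),
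\]
where $Q_F$ is multilinear interpolation at the corners of $F$. The function $\I_\eta[f]$ equals $\I_D[f]$ on each cell $D$. The \emph{signed error} of $D$ is $g(D)=\int_D(\I_D[f]-f)$.
\end{definition}

On simplices, and thus on all cells if $d\le2$, this is ordinary linear interpolation. In general, $\I_D[f]=\sum_v\varphi_vf(v)$, where $v$ runs over the vertices of $D$. The weights $\varphi_v$ are positive in the interior, sum to one, and satisfy $\sum_v\varphi_v(x)v=x$. By Taylor's formula, if the eigenvalues of $\nabla^2f$ lie in $[a,a']$ on $D$, then
\[
 \frac a2V\le\I_D[f]-f\le\frac{a'}2V,\qquad V(x)=\sum_v\varphi_v(x)|v-x|^2=\sum_{\{v,v'\}}\varphi_v(x)\varphi_{v'}(x)|v-v'|^2 .
\]
Cells of the same type are affine images of each other, with the same weights. Consequently,
\begin{equation}\label{eq:taylor}
 \sup_DJ\le C\delta_D^2,\qquad\text{and for strongly convex $f$,}\quad s(D)\asymp\delta_D^2,\quad \int_DJ=g(D)\asymp w(D).
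\end{equation}

For a function $\Psi$ of cells, let $K\Psi(D)$ be the expected sum of $\Psi$ over the children of $D$, when $D$ is split at a uniform point. The exponent $1/(d(d+1))$ comes from the following identity.

\begin{lemma}\label{lem:identity}
For every continuous $f$ and every cell $D$, we have $Kg(D)=(1-\kappa)g(D)$.
\end{lemma}
\begin{proof}
A uniform point of the child $E=\conv(\{y\}\cup H)$ has the form $By+(1-B)z$, with $z$ uniform on $H$ and $B\sim\mathrm{Beta}(1,d)$ independent of $z$. At this point, $\I_E[f]$ equals $Bf(y)+(1-B)\I_D[f](z)$. Summing over $H$ and averaging over $y$ gives
\[
 Kg(D)=(1-\kappa)\Big(\ell(\I_D[f])-\int_Df\Big),\qquad \ell(u)=\sum_H\E|\conv(\{y\}\cup H)|\;\overline u_H,
\]
where $\overline u_H$ is the average of $u$ over $H$. Since $g$ vanishes for affine $f$, we have $\ell(u)=\int_Du$ for affine $u$. This proves the lemma for simplices.

For a boundary cell, the coordinate reflections of $F$ extend to affine symmetries of $D$ that fix each $x_i$. Both $\ell$ and $\int_D$ are invariant under the group they generate, and the average of $\I_D[f]$ over this group is affine. Hence $\ell(\I_D[f])=\int_D\I_D[f]$ again.
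\end{proof}

We also need inequalities for other moments. They are proved in Appendix~\ref{app:moments}.

\begin{lemma}\label{lem:moments}
For $p\ge0$ and $q\ge1$, there is a function $\Psi(D)\asymp|D|^p\delta_D^q$ with $K\Psi\le m_{p,q}\Psi$, where
\[
 m_{p,q}=b_p\Big(d-1+\frac{2(d+p)}{d+p+q}\Big).
\]
For $d=2$ and $(p,q)=(2,4)$, the same holds with the constant $121/420$.
\end{lemma}

Put $m_*=121/420$ for $d=2$ and $m_*=m_{2,4}$ for $d\ge3$. Since $m_{2,4}<2/(d+2)$, we have
\begin{equation}\label{eq:mstar}
 m_*<1-2\kappa\qquad\text{for all }d\ge2.
\end{equation}

\subsection{The time change}
Starting from $\calD^1$, give each cell $D$ a uniform point $y_D\in D$ and an independent standard exponential variable $\xi_D$, and do the same for the children produced by $y_D$. This yields an infinite tree $\calT$ of cells. Let
\[
 r(D)=e^{\alpha s(D)},\qquad R=e^{\alpha c_f},
\]
where $c_f<\infty$ is the supremum of the scores of all possible cells. Then $1\le r(D)\le R$ and $r(D)\le1+C\delta_D^2$.

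Let $D$ split at age $\xi_D/r(D)$. Denote by $\calD_t$ the division at time $t$, by $G_t$ its $L^1$-error, and by $T_n$ the time at which the $n$-th point appears, so that $T_1=0$. By lack of memory, $(\calD_{T_n})_{n\ge1}$ is R-PDM, and $T_{n+1}-T_n=\zeta_n/Z_n$ with independent standard exponential variables $\zeta_n$. Since $dn\le Z_n\le2dRn$ and $\sum_n(\zeta_n-1)/n$ converges, almost surely
\begin{equation}\label{eq:clock}
 \frac{\log n}{2dR}-O(1)\le T_n\le\frac{\log n}{d}+O(1).
\end{equation}
Given $\eta^n$, the next point falls in an open set $U\subset P$ with probability at least $|U|/(2dRn|P|)$. By the conditional Borel--Cantelli lemma, the points are almost surely dense in $P$.

Write $\br\Psi_t=\sum_{D\in\calD_t}\Psi(D)$. The number of cells is dominated by a linear birth process, so for bounded $\Psi$,
\begin{equation}\label{eq:dynkin}
 \br\Psi_t-\int_0^t\br{r(K\Psi-\Psi)}_u\,du\qquad\text{is a square integrable martingale.}
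\end{equation}
In particular, if $\Psi\ge0$ and $K\Psi\le m\Psi$, then
\begin{equation}\label{eq:gronwall}
 \E\br\Psi_t\le\br\Psi_0\,e^{-(1-m)t}\quad\text{if }m\le1,\qquad \E\br\Psi_t\le\br\Psi_0\,e^{R(m-1)t}\quad\text{if }m\ge1.
\end{equation}
These formulas also hold for the process started from a single cell.

When $\alpha=0$, the volumes of the descendants of a simplex form a homogeneous fragmentation chain. We use the following known result on its largest fragment \cite[Section~1.4]{Ber}.

\begin{proposition}\label{prop:largest}
Let $\alpha=0$ and start from a simplex. Almost surely,
\[
 \max_{D\in\calD_t}|D|=e^{-(\chi_d+o(1))t},\qquad \chi_d=\max_{p>1}\frac{1-(d+1)b_p}{p}<1.
\]
For $d=1$, the maximum is attained at $p=1+\sqrt2$ and equals $3-2\sqrt2$.
\end{proposition}

\section{Convergence: Dimension Two and Higher}\label{sec:higher}
The main result of this section is the following.

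\begin{theorem}\label{thm:main}
Let $d\ge2$ and $\alpha\ge0$, let $f\in C^2(P)$ be non-affine, and set
\[
 W_n=n^{1/(d(d+1))}\,\scrG(\eta^n).
\]
\begin{enumerate}
\item Almost surely, $\liminf_nW_n>0$.
\item Suppose that $(d-2)R<d$, which always holds for $d=2$. Then $\E[\sup_nW_n]<\infty$, and hence $\E\,\scrG(\eta^n)\asymp n^{-1/(d(d+1))}$. If $f$ is also convex, then $W_n$ converges almost surely and in $L^1$ to a strictly positive limit.
\item Suppose that $d\ge3$ and that $f$ is strongly convex. There is $c_1>0$, independent of $\alpha$, such that almost surely, for all large $n$,
\[
 \frac{e^{-c_f\alpha}}{3d(d+1)}\le\frac{\log(1/\scrG(\eta^n))}{\log n}\le e^{-c_1\alpha}.
\]
\end{enumerate}
\end{theorem}

Lemmas~\ref{lem:upper}--\ref{lem:lower} determine the error at time $t$, and Lemma~\ref{lem:count} counts the points. All of them assume $d\ge2$. By Lemma~\ref{lem:identity} and \eqref{eq:dynkin},
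\begin{equation}\label{eq:decomp}
 e^{\kappa t}\br g_t=\br g_0+M_t-A_t,\qquad A_t=\kappa\int_0^te^{\kappa u}\br{(r-1)g}_u\,du,
\end{equation}
where $M$ is a martingale with $M_0=0$. Splitting $D$ at time $t$ changes the left-hand side by at most $Ce^{\kappa t}w(D)$. Lemma~\ref{lem:moments}, \eqref{eq:gronwall} and \eqref{eq:mstar} therefore give
\begin{equation}\label{eq:L2}
 \sup_t\E M_t^2\le C\int_0^\infty e^{2\kappa t}\,\E\br{w^2}_t\,dt\le C\br{w^2}_0\int_0^\infty e^{(2\kappa-1+m_*)t}\,dt\le C\br{w^2}_0 .
\end{equation}

\begin{lemma}\label{lem:upper}
The variable $\sup_te^{\kappa t}G_t$ is square integrable. If $f$ is convex, then $e^{\kappa t}G_t$ converges almost surely.
\end{lemma}
\begin{proof}
Keep the rates, but apply \eqref{eq:decomp} and \eqref{eq:L2} to the signed error of $x\mapsto|x|^2$. That error is comparable to $w$, and $A_t\ge0$. Doob's inequality shows that $\sup_te^{\kappa t}\br w_t$ is square integrable, and $G_t\le C\br w_t$. If $f$ is convex, then $G_t=\br g_t$, and $e^{\kappa t}G_t$ is a nonnegative supermartingale.
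\end{proof}

\begin{lemma}\label{lem:small}
For every $\theta>0$ there are $\delta_\theta,c_\theta>0$ with the following property. If the process starts from a simplex $D$ with $|g(D)|\ge\theta w(D)$ and $\delta_D\le\delta_\theta$, then $\liminf_te^{\kappa t}G_t>0$ with probability at least $c_\theta$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:identity} for $|x|^2$ gives $\E\br w_t\le Cw(D)e^{-\kappa t}$. For $q=d+3$, we have
\[
 m_{1,q}=\frac{d-1}{d+1}+\frac1{d+2}<1-\kappa,
\]
so $\E\br{w\delta^{q-2}}_t\le Cw(D)\delta_D^{q-2}e^{-\kappa_1t}$ with $\kappa_1>\kappa$. Since $q>4$, H\"older's inequality yields $\E\br{w\delta^2}_t\le Cw(D)\delta_D^2e^{-\kappa_2t}$ with $\kappa_2>\kappa$. As $|(r-1)g|\le Cw\delta^2$, the limit $A_\infty$ exists and
\[
 \p\big(|A_\infty|\ge|g(D)|/4\big)\le C\delta_D^2/\theta .
\]
The variable $X=g(D)+M_\infty$ satisfies $\E|X|\ge|g(D)|$ and $\E X^2\le g(D)^2+Cw(D)^2$. By the Paley--Zygmund inequality,
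\[
 \p\big(|X|\ge|g(D)|/2\big)\ge\frac{\theta^2}{4(\theta^2+C)}=:2c_\theta .
\]
For small $\delta_D$, the limit $X-A_\infty$ of \eqref{eq:decomp} is thus nonzero with probability at least $c_\theta$. Finally, $G_t\ge|\br g_t|$.
\end{proof}

\begin{lemma}\label{lem:lower}
If $f$ is not affine, then $\liminf_te^{\kappa t}G_t>0$ almost surely.
\end{lemma}
\begin{proof}
We first find an edge along which $f$ is curved. By density, some inserted point $v$ has $\nabla^2f(v)\ne0$. Passing to children of increasing type, we see that $v$ becomes a vertex of a simplex. When that simplex is split at $y$, the unit direction $\nu$ of the new edge $\sigma=[v,y]$ almost surely satisfies $a:=|\partial_\nu^2f(v)|>0$. A simplex with edge $\sigma$ has $d-1\ge1$ children with that edge. Hence $\sigma$ is an edge of some simplex at all later times.

Let $v'=v+h\nu\in\sigma$, and consider a simplex $D'$ with one vertex at $v$ and the other $d$ vertices within distance $\eps h$ of $v'$. For a quadratic function with Hessian $H$ and a simplex with vertices $v_i$, the average signed error is
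\[
 \frac1{2(d+1)(d+2)}\sum_{i<j}(v_i-v_j)^{\!\top}H(v_i-v_j).
\]
By continuity of $\nabla^2f$, it follows that, uniformly in $D'$,
\[
 \frac{|g(D')|}{w(D')}\longrightarrow\frac{ad}{2(d+1)(d+2)}=:2\theta\qquad\text{as }h,\eps\to0.
\]
Fix $h$ and $\eps$ so that every such $D'$ satisfies the hypotheses of Lemma~\ref{lem:small}.

Now let $D\subset P$ be any simplex with edge $\sigma$. In $d$ successive splits, replace first the $d-1$ vertices outside $\sigma$, and then $y$. With positive probability, all $d$ new points have barycentric coordinates, relative to $D$, within $\ell^1$-distance $\eps h/\operatorname{diam}P$ of those of $v'$. Indeed, $v'$ belongs to each of the simplices being split. By affine invariance this probability does not depend on $D$, and on this event the resulting descendant is a simplex $D'$ as above.

By Lemma~\ref{lem:small}, once $\sigma$ has appeared, the conditional probability of $\{\liminf_ue^{\kappa u}G_u>0\}$ given the history up to time $t$ is bounded below uniformly in $t$. L\'evy's zero--one law completes the proof.
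\end{proof}

\begin{lemma}\label{lem:count}
If $(d-2)R<d$, then $ne^{-dT_n}$ converges almost surely to a finite limit, and $\p(\sup_nne^{-dT_n}>x)\le C/x$ for $x>0$.
\end{lemma}
\begin{proof}
Choose $q>2$ so large that $\beta:=R(m_{0,q}-1)=R\big(d-2+\frac{2d}{d+q}\big)<d$. Then $\E\br{\delta^q}_t\le Ce^{\beta t}$. For all cells, including boundary cells,
\[
 0\le r\,(K1-1)-d\le C\delta^2 .
\]
Hence $e^{-dt}\br1_t$ is a submartingale. By H\"older's inequality, its mean $u(t)\ge1$ satisfies
\[
 u'(t)\le Ce^{-dt}\,\E\br{\delta^2}_t\le Cu(t)^{1-2/q}e^{-2(d-\beta)t/q}\le Cu(t)\,e^{-2(d-\beta)t/q}.
\]
So $u$ is bounded and the submartingale converges. The tail bound follows from Doob's maximal inequality and $n\le\br1_{T_n}$.

Let $B_t$ be the number of boundary cells split by time $t$. Then $\br1_{T_n}=dn+O(1+B_{T_n})$, and $\E B_t\le C\int_0^t\E\br{\delta^q}_u\,du\le Ce^{\beta t}$. Thus $\sum_je^{-dj}B_{j+1}<\infty$ and $e^{-dt}B_t\to0$ almost surely, so $ne^{-dT_n}$ converges.
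\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have
\[
 W_n=\big(ne^{-dT_n}\big)^{\kappa/d}\cdot e^{\kappa T_n}G_{T_n}.
\]
Part (1) follows from \eqref{eq:clock} and Lemma~\ref{lem:lower}. In part (2), the suprema of both factors are square integrable, by Lemmas~\ref{lem:count} and~\ref{lem:upper} and because $2\kappa/d<1$. Hence $\sup_nW_n$ is integrable. The lower bound on the mean follows from (1) and Fatou's lemma. For convex $f$ both factors converge, and dominated convergence gives convergence in $L^1$.

In part (3), Lemma~\ref{lem:upper} and \eqref{eq:clock} give $\scrG(\eta^n)=O(n^{-\kappa/(2dR)})$, which implies the left inequality. For the right one, fix an edge $\sigma$ of $P$. Following a chain of faces of $P$ down to $\sigma$, we find a simplex in $\calT$ with edge $\sigma$. By \eqref{eq:taylor}, it and all its descendants with edge $\sigma$ have scores at least $c_1>0$, where $c_1$ depends only on $f$ and $P$. After $j$ splits within this family, it has $1+(d-2)j\ge j+1$ living members, each splitting at rate at least $e^{c_1\alpha}$. As in \eqref{eq:clock}, these splits alone force
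\[
 T_n\le e^{-c_1\alpha}\log n+O(1).
\]
Lemma~\ref{lem:lower} and $\kappa<1$ now give the claim.
\end{proof}

\section{Convergence: Interpolation in 1D}\label{sec:one}
For $d=1$, inequality \eqref{eq:mstar} is unavailable, and the mean error turns out to be dominated by rare runs. The case $\alpha=0$ of the next theorem is standard fragmentation theory. Its content is that the bias changes nothing.

\begin{theorem}\label{thm:one}
Let $d=1$ and $\alpha\ge0$, and let $f\in C^2(P)$ be non-affine.
\begin{enumerate}
\item $\E\,\scrG(\eta^n)\asymp n^{-1/2}$.
\item The law of the whole sequence $(\eta^n)_{n\ge1}$ is equivalent to its law for $\alpha=0$.
\item Almost surely, $\scrG(\eta^n)=n^{-(9-6\sqrt2)+o(1)}$, where $9-6\sqrt2=0.5147\ldots$
\end{enumerate}
\end{theorem}
\begin{proof}
Let $S_a^n=\sum_{D\in\calD^n}|D|^a$ for $a>1$. We have $n+1\le Z_n\le n+1+CS_2^n\le n+C$. A split of $D$ decreases $S_a^n$ by $\frac{a-1}{a+1}|D|^a$ on average. Hence
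\begin{equation}\label{eq:Sa}
 \E S_a^{n+1}\le\Big(1-\frac{a-1}{(a+1)(n+C)}\Big)\E S_a^n,\qquad\text{so}\qquad \E S_a^n\le Cn^{-\frac{a-1}{a+1}}.
\end{equation}

(1) The upper bound is the case $a=3$. Choose an interval $I$ on which $|f''|$ is bounded below, and so short that $r(D)\le1.1$ for all $D\subset I$. With positive probability, $\calD^3$ has a cell $D_0\subset I$. On this event let $Y_n$ be the sum of $|D|^3$ over the cells of $\calD^n$ in $D_0$, and let $Y_n=0$ otherwise. Then $\scrG(\eta^n)\ge cY_n$, and for $n\ge3$,
\[
 \E[Y_{n+1}\mid\eta^n]=Y_n-\frac1{2Z_n}\sum_{D\in\calD^n,\,D\subset D_0}r(D)|D|^3 .
\]
Using $r\le1.1$, we first get $\E Y_n\ge cn^{-0.55}$. Using $r(D)\le1+C|D|^2$ and \eqref{eq:Sa} with $a=5$, we then get
\[
 \E Y_{n+1}\ge\Big(1-\frac1{2n}\Big)\E Y_n-Cn^{-5/3}\ge\Big(1-\frac1{2n}-\frac C{n^{1.1}}\Big)\E Y_n .
\]
Therefore $\E Y_n\ge cn^{-1/2}$.

(2) Let $D_k$ be the cell chosen from $\calD^k$. The law of $\eta^n$ has a density with respect to its law for $\alpha=0$, and the logarithm of this density is
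\[
 \alpha\sum_{k<n}s(D_k)-\sum_{k<n}\log\frac{Z_k}{k+1}.
\]
Under either law, the $k$-th term of either sum is nonnegative and has mean at most $C\,\E S_2^k/k\le Ck^{-4/3}$. The density thus converges to a finite positive limit almost surely under both laws. This implies that the laws are equivalent.

(3) By (2), we may take $\alpha=0$, so that $T_n=\log n+O(1)$. For $p=1+\sqrt2<3$, the process $e^{p\chi_1t}\sum_{D\in\calD_t}|D|^p$ is a nonnegative martingale and is therefore almost surely bounded. By Proposition~\ref{prop:largest},
\[
 G_t\le C\max_{D\in\calD_t}|D|^{3-p}\sum_{D\in\calD_t}|D|^p\le e^{-(3\chi_1+o(1))t}.
\]
Almost surely, some cell of $\calT$ lies in $I$. Its largest descendant at time $t$ gives the matching lower bound.
\end{proof}

\begin{remark}\label{rem:exp}
The exponential rate in \cite[Theorem~5.9]{NT} cannot hold for any kernel. For $f(x)=x^2$, every configuration of $n$ points has $\scrG=\frac16\sum_D|D|^3\ge|P|^3/(6(n+1)^2)$. The gap lies in the proof of \cite[Lemma~5.12]{NT}, where the gain from a point in one cell is integrated over all of $P$ instead of over that cell. By Lemma~\ref{lem:identity}, the mean gain of one R-PDM step for convex $f$ has order $\scrG/n$. The improvement condition of \cite{NT} thus holds with $\beta=1$, for which \cite[Theorem~4.3]{NT} gives a logarithmic rate.

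Our results do not conflict with the experiments in \cite{NT}. Those use $\alpha=500$ and stop at errors near $10^{-2}$, where the weights \eqref{eq:kernel} are still far from uniform.
\end{remark}

\section{Optimal cell selection}\label{sec:optimal}
We now keep the uniform splitting points and allow any choice of cells. A \emph{selection rule} picks at each step a cell $D$ of the current division, which is then split at $y_D$. The rule may depend on $f$ and even on the whole tree $\calT$. In particular, all schedules $\alpha=\alpha_n$ in \eqref{eq:kernel} are covered.

\begin{theorem}\label{thm:optimal}
For every $d\ge1$ there is $\rho_d>0$, depending only on $d$, such that the following holds almost surely for every strongly convex $f\in C^2(P)$.
\begin{enumerate}
\item Every selection rule satisfies $\scrG(\eta^n)\ge n^{-\rho_d-o(1)}$.
\item The rule that picks a cell maximizing $|D|\,s(D)$ satisfies $\scrG(\eta^n)=n^{-\rho_d+o(1)}$.
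\end{enumerate}
Moreover, $\rho_1=2$. For $d\ge2$ and $L_d=(1-\kappa)^2/m_*$,
\begin{equation}\label{eq:rho}
 \frac{\log(1+1/d)}{\log(d+1)}\le\rho_d\le\frac{\log(1+1/d)}{\log L_d}<\frac2d ,
\end{equation}
and $\rho_d\sim1/(d\log d)$ as $d\to\infty$.
\end{theorem}

In the plane, for example, $0.36<\rho_2<0.94$, while R-PDM has exponent $1/6$ and a regular grid has exponent $1$.

Let $\Delta$ be a regular simplex with unit edges, centered at the origin. Let $\Delta_u$, $u\in\{0,\dots,d\}^k$, be its descendants of generation $k$, and set
\[
 x_u=\frac{w(\Delta_u)}{w(\Delta)}\in(0,1],\qquad a_k(p)=\E\sum_{|u|=k}x_u^p .
\]
The first lemma says that the shape of the initial simplex matters only up to constants. It is a version of the quasi-multiplicativity of norms for irreducible families of matrices \cite{Feng}.

\begin{lemma}\label{lem:couple}
The descendants $D_u$ of any simplex $D$ can be coupled with those of $\Delta$ so that, for every $u$,
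\[
 w(D_u)\le Cx_uw(D)\qquad\text{and}\qquad\p\Big(w(D_u)\ge\frac{x_u}{d}\,w(D)\;\Big|\;x_u\Big)\ge\frac1{(d+1)!}.
\]
\end{lemma}
\begin{proof}
After a translation, $D=A\Delta$ for a matrix $A$ with $c\|A\|\le\delta_D\le\|A\|$. Let $O$ be an independent uniform element of the symmetry group of $\Delta$, and put $D_u=AO\Delta_u$. This is a valid coupling, and it preserves ratios of volumes. The first inequality follows.

Let $z$ be a longest edge vector of $\Delta_u$. The group acts irreducibly, so the average of $Ozz^{\top}O^{\top}$ is $|z|^2/d$ times the identity. The average of $|AOz|^2$ is therefore at least $\|A\|^2|z|^2/d$. Hence at least one of the $(d+1)!$ values of $O$ gives $\delta_{D_u}^2\ge\delta_D^2|z|^2/d$.
\end{proof}

\begin{lemma}\label{lem:pressure}
The limit $\Lambda(p)=\lim_ka_k(p)^{1/k}$ exists for $p>0$, and $\Lambda(p)\ge(d-1)b_p$. There is $p_d\in(0,1)$ such that $\Lambda>1$ on $(0,p_d)$ and $\Lambda<1$ on $(p_d,1]$. The number $\rho_d=1/p_d-1$ has the numerical properties stated in Theorem~\ref{thm:optimal}.
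\end{lemma}
\begin{proof}
Lemma~\ref{lem:couple} gives $a_{k+l}\le Ca_ka_l$, so the limit exists. It is log-convex by H\"older's inequality. Descendants that retain a given edge of $\Delta$ have diameter one, whence $a_k(p)\ge((d-1)b_p)^k$. For $d=1$, we have $\Lambda(p)=2/(3p+1)$, so $p_1=1/3$ and $\rho_1=2$.

Let $d\ge2$. Lemma~\ref{lem:identity} for $|x|^2$ gives $\Lambda(1)=1-\kappa$, and Lemma~\ref{lem:moments} gives $\Lambda(2)\le m_*$. For $0<p<1$, we obtain
\[
 (1-\kappa)^pL_d^{1-p}\le\Lambda(p)\le(1-\kappa)^p(d+1)^{1-p}.
\]
The left inequality follows from log-convexity in the form $\Lambda(1)^{2-p}\le\Lambda(p)\Lambda(2)^{1-p}$. The right one is Jensen's inequality for the $(d+1)^k$ terms of $a_k(p)$. By \eqref{eq:mstar}, $L_d>1$. The convex function $\log\Lambda$ is thus positive near $0$ and negative at $1$, so it has a unique zero $p_d$ in between. Setting $p=p_d$ gives the first two inequalities of \eqref{eq:rho}.

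Finally, $L_2=560/363>3/2$ and $L_3=405/224>\sqrt e$. For $d\ge4$,
\[
 L_d>\frac{d^2(d+2)}{2(d+1)^2}>\sqrt e .
\]
These bounds give the last inequality of \eqref{eq:rho} and the asymptotics of $\rho_d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
By \eqref{eq:taylor}, $\scrG(\eta^n)\asymp\sum_{D\in\calD^n}w(D)$ and $|D|s(D)\asymp w(D)$.

\emph{Lower bound.} Fix $0<p<p_d$, and let $N_k(x)=\E\#\{u:|u|=k,\ x_u\ge x\}$. The quantity $x^pN_k(x)$ is unbounded over $k\ge1$ and $x\in(0,1]$. Otherwise
\[
 a_k(p')=\int_0^1p'x^{p'-1}N_k(x)\,dx
\]
would be bounded in $k$ for $p'\in(p,p_d)$, contradicting $\Lambda(p')>1$. Choose $k$ and $x_0$ with $x_0^pN_k(x_0)\ge(2d)^p(d+1)!$, and set $x=x_0/(2d)$ and $\mu=x^{-p}>1$. By Lemma~\ref{lem:couple}, every simplex $D$ has on average at least $\mu$ descendants $E$ of generation $k$ with $w(E)\ge xw(D)$.

Thin these descendants independently so that their mean number is exactly $\mu$, and iterate. The number $Y_j$ of cells retained in round $j$ has conditional mean $\mu Y_{j-1}$ and conditional variance at most $(d+1)^{2k}Y_{j-1}$. Thus $Y_j/\mu^j$ is a martingale of mean one, bounded in $L^2$ uniformly in $D$. Its limit is positive with probability at least $c$. The tree $\calT$ contains arbitrarily many disjoint simplices, and their subtrees are conditionally independent. So almost surely there is $\omega>0$ such that, for every $j$, the tree contains at least $\omega\mu^j$ cells with disjoint interiors and $w\ge\omega x^j$.

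Given $n$, take the least $j$ with $\omega\mu^j\ge2n$. Under any rule, at least $n$ of these cells have not been split in $\calD^n$, and each of them lies in a cell of $\calD^n$. The sum of $w$ over disjoint subcells of $D$ is at most $w(D)$. Hence
\[
 \scrG(\eta^n)\ge c\,\omega\,nx^j\ge\omega'n^{1-1/p},
\]
with $\omega'>0$ independent of $n$ and of the rule. Letting $p\uparrow p_d$ proves (1).

\emph{Upper bound.} Fix $p\in(p_d,1)$. We claim that $\Phi=\sum_{D\in\calT}w(D)^p$ has finite mean. By Lemma~\ref{lem:couple}, the subtree of a simplex $D$ contributes at most $Cw(D)^p\sum_ka_k(p)\le C|D|^p$. For a boundary cell $D$ of type $k$, we have $kb_p\le\Lambda(p)<1$. So the sum of $|E|^p$ over the cells $E$ of type $k$ in its subtree has mean $|D|^p/(1-kb_p)$. Each such $E$ has at most $2d$ children of the next type. The claim follows by downward induction on the type.

We finish with the usual thresholding argument of nonlinear approximation \cite{DeV}. One of the first $n$ cells chosen by the greedy rule has $w\le(\Phi/n)^{1/p}$. At that step, and hence at all later steps, every cell has $w\le C(\Phi/n)^{1/p}$. Therefore
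\[
 \scrG(\eta^{n+1})\le C(\Phi/n)^{(1-p)/p}\,\Phi=O(n^{1-1/p}).
\]
Letting $p\downarrow p_d$ proves (2).
\end{proof}

\section{General local error functions}\label{sec:holes}
In reduced basis applications only the points matter, and the division is a tool for finding them. We show that the points themselves are badly spread. In this section, $J\ge0$ is any measurable local error function such that $J(\cdot,\eta)$ vanishes at the points of $\eta$ and is $L_J$-Lipschitz, with $L_J$ independent of $\eta$. This includes every $J$ satisfying \cite[Assumption~3.1]{NT}. The \emph{fill distance} is
\[
 h(\eta)=\max_{x\in P}\operatorname{dist}(x,\eta).
\]
It equals the loss $\max_xJ(x,\eta)$ for the admissible choice $J(x,\eta)=\operatorname{dist}(x,\eta)$.

\begin{theorem}\label{thm:holes}
For every such $J$ and every $\alpha\ge0$, R-PDM satisfies $h(\eta^n)\ge n^{-\gamma_d-o(1)}$ almost surely, where
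\[
 \gamma_1=3-2\sqrt2,\qquad \gamma_d=\min\Big\{\frac1{2d-1},\ \frac{\log3}{d\log(1+d/2)}\Big\}\quad\text{for }d\ge2.
\]
\end{theorem}

Independent uniform points have fill distance $n^{-1/d+o(1)}$, and $\gamma_d<1/d$ for every $d$. As $\eps\to0$, uniform sampling reaches fill distance $\eps$ with $\eps^{-d-o(1)}$ points. R-PDM needs at least $\eps^{-cd\log d}$ points, where $c>0$ is an absolute constant.

We first treat $\alpha=0$, writing $h_t$ for the fill distance at time $t$.

\begin{lemma}\label{lem:hole1}
For $\alpha=0$ and $d\ge2$, almost surely $h_t\ge\exp\big(-\frac{dt}{2d-1}-o(t)\big)$.
\end{lemma}
\begin{proof}
Let $D_j$ be a simplex of largest volume present at integer time $j$. By Proposition~\ref{prop:largest}, for all large $j$ it exists and $|D_j|\ge e^{-j}$. Its inradius is then $d|D_j|/|\partial D_j|\ge ce^{-j}$, where $|\partial D_j|$ denotes surface area. At time $t_j=(2-1/d)j$, the expected number of cells in $D_j$ is $e^{(d-1)j}$. By Markov's inequality and the Borel--Cantelli lemma, for large $j$ the interior of $D_j$ contains at most $j^2e^{(d-1)j}$ points at that time.

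Shrink $D_j$ by the factor $1/2$ about its incenter. The resulting set has volume at least $ce^{-j}$ and distance at least $ce^{-j}$ from $\partial D_j$. Balls of radius $\eps$ around the interior points can cover it only if $j^2e^{(d-1)j}\eps^d\ge ce^{-j}$. Thus $h_{t_j}\ge cj^{-2/d}e^{-j}$, and the lemma follows because $h_t$ is monotone.
\end{proof}

\begin{lemma}\label{lem:hole2}
For $\alpha=0$, $d\ge2$ and $0<\tau<\log(1+d/2)$, almost surely $h_t\ge3^{-t/\tau-o(t)}$.
\end{lemma}
\begin{proof}
Let $D$ be a simplex with vertices $v_i$ and opposite facets $H_i$, split at $y=\sum_i\lambda_iv_i$. For each pair $i<j$, a new facet is spanned by $y$ and the vertices other than $v_i,v_j$. Its area is a convex function of $y$, so it is at most $\lambda_i|H_j|+\lambda_j|H_i|$. The new facets therefore have total area at most $|\partial D|$, and each belongs to two children. Hence the cells of generation $k$ below $D$ have total surface area at most $3^k|\partial D|$.

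Put $\eps_k=\eps3^{-k}k^{-2}$. The cells of generation $k$ with inradius less than $\eps_k$ have total volume at most $\eps k^{-2}|\partial D|$. Let $U$ be the set of points of $D$ that lie in no such cell for any $k\ge1$. For $\eps=\eps(D)$ small enough, $|U|\ge|D|/2$.

We now use the weighted second moment method for percolation on trees \cite{Lyo}. Let $U_k$ be the set of $x\in U$ whose cells $E$ of generations $0,\dots,k-1$ all have $\xi_E\ge\tau$, and set $Y_k=e^{\tau k}|U_k|/|D|$. The lifetimes are independent of the geometry, so $\E Y_k\ge1/2$. Grouping pairs of points by their last common cell among these generations gives
\[
 \E Y_k^2\le\sum_{j<k}e^{\tau(j+1)}\,\E\sum_{|u|=j}\frac{|D_u|^2}{|D|^2}=e^\tau\sum_{j<k}\Big(\frac{2e^\tau}{d+2}\Big)^j\le C.
\]
The sets $U_k$ decrease. So with probability at least $1/(4C)$, which does not depend on $D$, they all have positive volume. As in the proof of Theorem~\ref{thm:optimal}, this almost surely happens for some simplex $D\in\calT$. Then, for each $k$, some cell of inradius at least $\eps_k$ is born no earlier than time $k\tau$. Its interior contains no point at that time, so $h_{k\tau}\ge\eps_k$.
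\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:holes}]
For $\alpha=0$, we have $h_t\ge e^{-(d\gamma_d+o(1))t}$. This is Proposition~\ref{prop:largest} for $d=1$, and it follows from Lemmas~\ref{lem:hole1} and~\ref{lem:hole2} for $d\ge2$.

For general $\alpha$, the rates $e^{\alpha s(D)}$ depend on the configuration and lie in $[1,e^{\alpha L_Jh(\eta)}]$. Realize the process on the same tree $\calT$, by splitting $D$ when the integral of its rate since birth reaches $\xi_D$. The jump chain is R-PDM. The proofs of \eqref{eq:clock} and of density only use that the rates lie between $1$ and a constant, so both statements remain valid. By density, $h(\eta^n)\to0$, and the rates tend to $1$ uniformly.

If a cell has split by time $t$, then the sum of $\xi$ over that cell and its ancestors is therefore at most $t+o(t)$, uniformly in the cell. This sum is its splitting time for $\alpha=0$. By \eqref{eq:clock}, $\eta^n$ is thus contained in the configuration of the process with $\alpha=0$ at time $(1+o(1))(\log n)/d$. The theorem follows.
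\end{proof}

\begin{remark}
Theorem~\ref{thm:holes} also covers the implementation in \cite{NT} that resamples evaluation points, since it only uses $0\le s(D)\le L_Jh(\eta)$. Theorems~\ref{thm:main} and~\ref{thm:one} are proved for the two scores described after \eqref{eq:kernel}, without resampling. We have not determined the value of $\alpha$ at which the slowdown begins for $d\ge3$, a closed form for $\rho_d$ when $d\ge2$, or the exact exponent of the fill distance when $d\ge2$.
\end{remark}

\appendix
\section{Moment bounds}\label{app:moments}
\begin{proof}[Proof of Lemma~\ref{lem:moments}]
\emph{Simplices.} Let $D$ have vertices $v_0,\dots,v_d$, and set
\[
 S=\sum_{i<j}|v_i-v_j|^q,\qquad\Psi(D)=|D|^pS.
\]
Write $y=\sum_i\lambda_iv_i$, with $\lambda$ uniform on the standard simplex. The child that omits $v_i$ has volume $\lambda_i|D|$, and $\lambda_i\sim\mathrm{Beta}(1,d)$. Each old edge lies in $d-1$ children, and the new edge $[y,v_j]$ lies in the children with $i\ne j$. Hence
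\[
 \frac{K\Psi(D)}{|D|^p}=(d-1)b_pS+\sum_j\E\Big[|y-v_j|^q\sum_{i\ne j}\lambda_i^p\Big].
\]
Fix $j$ and write $\lambda_i=(1-\lambda_j)\mu_i$ for $i\ne j$. The vector $\mu$ is exchangeable and independent of $\lambda_j$, and $\E(1-\lambda_j)^a=d/(d+a)$. By convexity,
\[
 |y-v_j|^q\le(1-\lambda_j)^q\sum_{k\ne j}\mu_k|v_k-v_j|^q .
\]
By exchangeability, $\E[\mu_k\sum_i\mu_i^p]=\E\mu_k^p=b_p(d+p)/d$. The $j$-th term above is therefore at most
\[
 b_p\,\frac{d+p}{d+p+q}\sum_{k\ne j}|v_k-v_j|^q .
\]
Summing over $j$ gives $K\Psi\le m_{p,q}\Psi$.

\emph{Boundary cells.} For type $k$, set $\Psi(D)=A_k|D|^p$, where
\[
 A_{d-1}=\binom{d+1}2(\operatorname{diam}P)^q,\qquad A_k=\frac{2dA_{k+1}}{b_p}.
\]
Since $\delta_D\asymp1$, this is comparable to $|D|^p\delta_D^q$. Every simplex $E$ satisfies $\Psi(E)\le A_{d-1}|E|^p$. As $D$ is a pyramid with apex $x_i$, the child that omits $x_i$ has relative volume with law $\mathrm{Beta}(1,d)$. Thus
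\[
 K\Psi(D)\le(kb_pA_k+2dA_{k+1})|D|^p\le(d-1)b_p\Psi(D)\le m_{p,q}\Psi(D).
\]

\emph{The planar constant.} For $d=2$, all cells are triangles. For $z\in\R^3$, let $V(z)=\sum_{i<j}(z_i-z_j)^2$. Set
\[
 \Psi(D)=|D|^2\big(V(z')^2+V(z'')^2\big),
\]
where $z'$ and $z''$ list the first and second coordinates of the vertices. Then $\Psi\asymp w^2$.

Let $z^{(i)}$ be $z$ with $z_i$ replaced by $\lambda\cdot z$. The polynomial $\sum_i\E[\lambda_i^2V(z^{(i)})^2]$ is symmetric, translation invariant and homogeneous of degree four. The symmetric translation invariant polynomials in three variables are generated by $V$ and a cubic, so this polynomial is a multiple of $V^2$. We evaluate it at $z=(1,0,0)$, using $\E[\lambda_0^a\lambda_1^b]=2\,a!\,b!/(a+b+2)!$. The multiple is
\[
 \E\lambda_0^6+2\,\E\big[\lambda_1^2(1-\lambda_0+\lambda_0^2)^2\big]
 =\frac1{28}+2\Big(\frac16-\frac1{15}+\frac1{30}-\frac1{105}+\frac1{420}\Big)=\frac{121}{420}.\qedhere
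\]
\end{proof}

\end{document}
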